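# EXACT TIES IN DATA ENVELOPMENT ANALYSIS AND LINEAR PROGRAMMING WITH DISCRETE RANDOM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charnes, Cooper and Thrall divided decision making units (DMUs) into six classes and conjectured that three of them, E′, F and NE, are very small for random data. This is immediate for data with a density. We treat independent entries with arbitrary laws, which may be discrete, different and of any magnitude. We assume that the entries of each DMU are, on average, bounded away from being deterministic. With $d$ inputs and outputs and $n\le e^{cd}$ DMUs, for a small constant $c>0$, the expected share of E′ and NE is at most $2\exp(-cd/\log d)$. This range of $n$ is best possible apart from $c$. If $n\le\exp(d^{1-\alpha})$ for a fixed $\alpha>0$, both classes are empty except with probability exponentially small in $d$. For F the conjecture is false. The positive results come from an analogue, for linear inequalities, of the Kahn–Komlós–Szemerédi theorem on random matrices. Consider any linear program with $d$ free variables, at most $e^{cd}$ constraints, and independent matrix entries whose atoms are bounded away from one. With high probability, if it is solvable then it has either a unique dual solution or an optimal solution with $O(\log n)$ non-zero components.

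**KEYWORDS:** data envelopment analysis, degeneracy, discrete random matrices, dual linear programs, Littlewood–Offord theory, reference sets.

## 1. BACKGROUND AND INTRODUCTION.

Charnes, Cooper and Thrall [4], hereafter CCT, partition the DMUs of a Data Envelopment Analysis (DEA) into the classes E, E′, F, NE, NE′, NF. Membership in E′, F or NE requires an exact tie. A member of E′, for instance, lies precisely on an efficient face spanned by other DMUs. Ties also cause the non-uniqueness in the CCT representation theorem and the need for auxiliary programs in their classification procedure. See also Thrall [15].

In their Section 11, CCT conjecture that these three classes are very small, compared with the other three, when data are generated at random. If the data have a joint density and there are at least three inputs and outputs, the three classes are almost surely empty. But DEA data are often counts, ratings or rounded figures, and they may contain zeros. The substantial question is whether randomness of this kind removes ties.

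The same question arises for any linear program. Degeneracy is removed by the non-Archimedean perturbation of Charnes [3], and by the continuous noise of smoothed analysis [13]. Is it removed by one random bit in each entry?

For linear *equations* the answer is known. Kahn, Komlós and Szemerédi [10] proved that a $d\times d$ random sign matrix is singular with probability at most $e^{-cd}$. Bourgain, Vu and Wood [1] extended this to independent entries whose atoms are bounded away from one, and Hunter, Kwan and Sauermann [9] gave a new proof which also covers the permanent. Tao and Vu [14] bounded condition numbers under discrete noise, and pointed out that their estimates do not suffice for the analysis of the simplex method. For *inequalities*, the closest result we know is that of Tikhomirov [16]. He shows that Wendel's formula, for the probability that a random convex hull contains the origin, holds up to an exponentially small error for identically distributed symmetric subgaussian entries. DEA data have no such symmetry.

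Singularity bounds do not settle our question. A program with $n$ constraints selects its basis from $\binom nd$ candidates after seeing the data, and this number overwhelms $e^{-cd}$ once $n$ is a large multiple of $d$. Discrete data of this size need not be in general position at all. We shall show that the *optimum* nevertheless avoids ties, for exponentially many constraints, and with no assumption of symmetry, of moments or of identical distributions.

The principal results are the nondegeneracy Theorems 2 and 3, and their consequences for the six classes in Theorem 4 and Corollary 5. Examples 1 and 2 mark the limits of what can be true.

Several ideas are borrowed. Comparing the data with auxiliary random vectors that lie in a given hyperplane more often is the method of [10]. Deleting constraints at random is the method of Clarkson and Shor [5]. Describing a structured vector through a small set of its coordinates is used in [2]. The new steps are to measure a tie against the probability of *violating* the same constraint (Section 6), and to construct auxiliary vectors that beat this ratio far out in the tails (Section 7).

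## 2. RANDOM DATA DOMAINS.

There are $n$ DMUs, with input vectors $x_j\in\mathbb R^m_+$ and output vectors $y_j\in\mathbb R^s_+$. Put $d=m+s$ and $P_j=(y_j,-x_j)$. DMU $o$ is evaluated by the dual programs

$$(1)\qquad \min\theta\quad\text{subject to}\quad \sum_j\lambda_jy_j\ge y_o,\quad \sum_j\lambda_jx_j\le\theta x_o,\quad\lambda\ge0,$$

$$(2)\qquad \max u\cdot y_o\quad\text{subject to}\quad v\cdot x_o=1,\quad w\cdot P_j\le0\ \text{ for all }j,\quad w=(u,v)\ge0.$$

Let $\theta^*$ be their common value. Let $S(o)$ be the set of coordinates that are positive in some optimal $w$. By convexity, a single optimal $w$ is positive on all of $S(o)$. Put $\zeta(o)=d-|S(o)|$. By strong complementary slackness [8], $\zeta(o)$ counts the inputs and outputs that have positive slack in some optimal solution of (1).

We call DMU $o$ **ambiguous** if (1) has more than one optimal $\lambda$. By Theorems 6–8 and Section 11 of CCT, the classes are as follows when no two DMUs are proportional.

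- If $\theta^*=1$ and $\zeta(o)>0$, then $o\in F$. If $\theta^*=1$ and $\zeta(o)=0$, then $o\in E'$ when it is ambiguous and $o\in E$ otherwise.
- If $\theta^*<1$ and $\zeta(o)>0$, then $o\in NF$. If $\theta^*<1$ and $\zeta(o)=0$, then $o\in NE$ when $(y_o,-\theta^*x_o)$ is proportional to a member of E, and $o\in NE'$ otherwise.

Proportional DMUs receive the class of their representative in the reduced domain. In every case all members of $E'\cup F$ are ambiguous. If some $x_j$ or $y_j$ is the zero vector, the CCT classification is undefined, and we regard every event that refers to it as not occurring.

Now let all entries $P_{ij}$ be independent random variables, and put

$$(3)\qquad \sigma_{ij}=1-\max_{x\in\mathbb R}\Pr(P_{ij}=x).$$

For $0<\kappa\le1$, we call the domain **$\kappa$-variable** if $\sum_i\sigma_{ij}\ge\kappa d$ for every $j$. Any fixed table of data becomes $\frac12$-variable when an independent fair bit is added to each entry. Some entries may be deterministic, so structural zeros are allowed.

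## 3. SOME EXAMPLES.

**Example 1: F need not be small.** Let $m=1$ and $n=s^3$, with identically distributed DMUs. The input $x$ and the first output $y^{(1)}$ are uniform on $\{1,2\}$. Each other output $y^{(r)}$ equals $4s$ with probability $s^{-2}$, and is otherwise uniform on $\{1,2\}$. This domain is $\frac12$-variable. Call a DMU ordinary if none of its outputs equals $4s$. This has probability at least $1-1/s$.

With probability at least $1-se^{-s/4}$ there is, for each $r\ge2$, a DMU with $x=1$, $y^{(1)}=2$ and $y^{(r)}=4s$. The average of these $s-1$ DMUs has $x=1$, $y^{(1)}=2$, and all other outputs greater than 2. It dominates every ordinary DMU. An ordinary DMU with $x=1$ and $y^{(1)}=2$ maximizes $y^{(1)}/x$, so it has $\theta^*=1$ and belongs to F.

As $s\to\infty$, therefore, the expected share of F is at least $\frac14-o(1)$, while that of $E\cup E'$ tends to zero. The conjecture fails for F.

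**Example 2: exponentially many DMUs can cancel the noise.** Let $s=1$, with every output equal to 1. Let $x_j=\mathbf 1+z_j+\varepsilon_j$, where $\varepsilon_j$ is uniform on $\{0,1\}^m$. For each unit vector $e_i$, take $m2^m$ DMUs with $z_j=2me_i$. Add a DMU $o$ whose $z_o$ is a positive integer vector with sum $2m-\lfloor m/2\rfloor$. This domain is $\frac14$-variable.

With probability at least $1-me^{-m}$, all the points $\mathbf 1+2me_i$ occur. If, in addition, $\varepsilon_o$ has $\lfloor m/2\rfloor$ ones, then $x_o$ is a proper convex combination of these points, and no DMU has a smaller input sum. Then $o\in E'$. Thus $\Pr(o\in E')$ is at least a constant multiple of $d^{-1/2}$, with $n=m^22^m+1$.

## 4. A CONVEX PROGRAMMING FORMULATION.

Let $A_j\in\mathbb R^d$ be at most $n$ random vectors, all of whose entries are independent. Define $\sigma_{ij}$ for these entries as in (3). Fix the following objects:

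- real numbers $\beta_j$;
- an open convex set $O\subset\mathbb R^d$, and a strictly convex $C^2$ function $\varphi$ on $O$;
- a set $H$ which is either $\mathbb R^d$ or an affine hyperplane. Its normal space $Q$ has dimension at most one.

Let $\gamma$ be a standard Gaussian vector independent of the $A_j$, and consider

$$(4)\qquad \min\ \varphi(w)-\gamma\cdot w\quad\text{subject to}\quad w\in O\cap H,\quad A_j\cdot w\le\beta_j\ \text{ for all }j.$$

The minimizer, when it exists, is unique and is denoted by $w^*$. For feasible $w$, let $J(w)=\{j:A_j\cdot w=\beta_j\}$ be the binding set. Since the constraints are linear, a feasible $w$ equals $w^*$ if and only if

$$(5)\qquad \gamma-\nabla\varphi(w)\in\operatorname{cone}\{A_j:j\in J(w)\}+Q.$$

We call $w$ **degenerate** if the vectors $A_j$, $j\in J(w)$, are linearly dependent. We call $w$ **$\kappa$-exposed** if $\sum_{i:\,w_i\ne0}\sigma_{ij}\ge\kappa d$ for every $j$.

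The vector $\gamma$ does not perturb the constraints. In the applications it only selects one optimal solution of a linear program, by the following form of the exact regularization of Mangasarian and Meyer [11].

**Lemma 1.** *Let either $O=\mathbb R^d$ and $\varphi_0=\frac12|w|^2$, or $O=\{w>0\}$ and $\varphi_0=\sum w_i\log w_i$. Suppose that the program*

$$\max f\cdot w\quad\text{subject to}\quad w\in\overline O\cap H,\quad A_j\cdot w\le\beta_j\ \text{ for all }j$$

*has an optimal solution in $O$. Then the minimizer $w^\circ$ of $\varphi_0-\gamma\cdot w$ on its optimal set lies in $O$. Moreover, $w^\circ$ solves (4) with $\varphi=\varphi_0-\ell f\cdot w$ for all sufficiently large $\ell$.*

Proof: The function $\varphi_0-\gamma\cdot w$ is continuous, strictly convex and coercive on $\overline O$, so $w^\circ$ exists and is unique. In the second case, its derivative from a boundary point toward a positive optimal point is $-\infty$. Hence $w^\circ\in O$.

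Let $K$ be the right side of (5) at $w^\circ$. Optimality in the linear program gives $f\in K$. Optimality on the optimal set gives $\gamma-\nabla\varphi_0(w^\circ)+\ell_0f\in K$ for some real $\ell_0$. Thus (5) holds for all $\ell\ge\ell_0$. ∎

By Fatou's lemma, a probability bound for $w^*$ that is uniform in $\varphi$ therefore holds also for $w^\circ$, when $f$ is fixed.

## 5. THE PRINCIPAL THEOREMS.

Logarithms are natural. For a constant $c>0$ we use the assumption and notation

$$(6)\qquad 3\le n\le e^{cd},\qquad L=\log\frac d{\log n},\qquad \Delta=\exp\Big(-\frac{c\,d\,L}{\log d}\Big).$$

We always take $c\le1/e$, so that $1\le\log(1/c)\le L\le\log d$. Hence $\Delta\le\exp(-cd/\log d)$. If $n\le\exp(d^{1-\alpha})$, then $\Delta\le e^{-c\alpha d}$.

**Theorem 2. Nondegeneracy Theorem.** *For each $\kappa\in(0,1]$ there is $c>0$, depending only on $\kappa$, such that under (6)*

$$\Pr(w^*\text{ exists, is }\kappa\text{-exposed and is degenerate})\le\Delta .$$

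**Theorem 3. Linear Programming Theorem.** *For each $p<1$ there are $c,C>0$ with the following property. Let the entries of $A_1,\dots,A_n\in\mathbb R^d$ be independent, none taking any value with probability greater than $p$. Let $f$ and the $\beta_j$ be fixed, and assume (6). Then, with probability at least $1-\Delta$, one of the following holds for the program $\max\{f\cdot w:\ w\in\mathbb R^d,\ A_j\cdot w\le\beta_j\text{ for all }j\}$.*

*(i) It has no optimal solution.*

*(ii) Some optimal solution has at most $C\log n$ non-zero components.*

*(iii) Some optimal solution is not degenerate, and hence the dual program has exactly one optimal solution.*

An exception such as (ii) is needed. If the $A_j$ positively span $\mathbb R^d$ and all $\beta_j=0$, then every constraint binds at the only feasible point, $w=0$.

**Theorem 4. Classification Theorem.** *For each $\kappa\in(0,1]$ there is $c>0$ such that, for every $\kappa$-variable domain satisfying (6), every DMU $o$ and every integer $0\le r\le\kappa d/2$,*

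$$\Pr\big(o\text{ is ambiguous and }\zeta(o)\le r\big)\le\Delta\sum_{i=0}^r\binom di .$$

**Corollary 5.** *For a $\kappa$-variable domain the following hold.*

*(a) Under (6), with a suitable $c=c(\kappa)$, we have $\mathbb E(|E'|+|NE|)\le2n\Delta$.*

*(b) For each $\alpha\in(0,1)$ there are $c'>0$ and $d_0$, depending only on $\kappa$ and $\alpha$, with the following property. If $d\ge d_0$ and $3\le n\le\exp(d^{1-\alpha})$, then with probability at least $1-e^{-c'd}$:*

- *E′ and NE are empty;*
- *program (1) has a unique solution for every member of $E\cup NE'$;*
- *every member of F has $\zeta(o)>c'd$.*

A weaker bound for E′ needs no restriction on $n$.

**Proposition 6.** *In every $\kappa$-variable domain, $\Pr(o\in E')\le\sqrt{2/(\kappa d)}+e^{-\kappa d/8}$.*

Example 2 shows that the order $d^{-1/2}$ is attained. It also shows that the bound of Theorem 4 cannot be extended to $n\le e^{Cd}$ for any $C>\log2$.

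The next three sections contain the proofs.

## 6. PROOFS OF THE PRINCIPAL THEOREMS (PART 1).

For a fixed vector $w$, define

$$(7)\qquad a_j(w)=\Pr(A_j\cdot w=\beta_j),\qquad b_j(w)=\Pr(A_j\cdot w\ge\beta_j),\qquad \eta(w)=\max_j\frac{a_j(w)}{b_j(w)+1/n}.$$

Thus $\eta$ is a deterministic function with $0\le\eta<1$. In this section we show that each additional linear equation satisfied by $w^*$ costs a factor of about $\eta(w^*)$ in probability.

Fix a linear subspace $V$. Call a set $B$ of constraints a **candidate** for $V$ if the $A_j$, $j\in B$, are linearly independent modulo $V+Q$, and there is $w\in O\cap H\cap V^\perp$ with

$$A_j\cdot w=\beta_j\quad(j\in B),\qquad \gamma-\nabla\varphi(w)\in\operatorname{cone}\{A_j:j\in B\}+V+Q.$$

Such a $w$ minimizes $\varphi-\gamma\cdot w$ on $O\cap H\cap V^\perp$ under the constraints in $B$. It is therefore unique, and we denote it by $w_B$. Both the candidacy of $B$ and the vector $w_B$ depend only on $\gamma$ and on the $A_j$ with $j\in B$. Also $|B|\le d$.

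**Lemma 7.** *Let $0<\delta<1$, $h>0$ and $k\ge1$. Consider the event that, for some candidate $B$, the vector $w_B$ satisfies all the constraints, $\eta(w_B)\le h$, and at least $k$ constraints outside $B$ bind at $w_B$. Its probability is at most*

$$e\,(1-\delta)^{-d}(h/\delta)^k.$$

Proof: We may assume $h\le\delta$. Delete each constraint independently with probability $\delta$. Suppose that a candidate $B$ survives, and that every other surviving constraint holds strictly at $w_B$. Then $w_B$ is the minimizer on $O\cap H\cap V^\perp$ under the surviving constraints, and $B$ is its binding set among them. So this happens for at most one $B$. Conditioning on $\gamma$ and on the $A_j$ with $j\in B$, we obtain

$$(8)\qquad \sum_B\mathbb E\Big[1_{\{B\text{ is a candidate}\}}\prod_{j\notin B}(1-b_j+\delta b_j)\Big]\le(1-\delta)^{-d}.$$

Here and below, $a_j$ and $b_j$ are evaluated at $w_B$.

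Now keep all the constraints, and use the same conditioning. A constraint $j\notin B$ holds strictly with probability $1-b_j$, and binds with probability $a_j$. Give each binding constraint the weight $\delta/h\ge1$. By Markov's inequality, the conditional probability that all these constraints hold and at least $k$ of them bind is at most

$$(h/\delta)^k\prod_{j\notin B}\big(1-b_j+(\delta/h)a_j\big).$$

If $\eta(w_B)\le h$, then $(\delta/h)a_j\le\delta b_j+\delta/n$. Since $1-b_j+\delta b_j\ge\delta$, each factor is at most $(1+1/n)(1-b_j+\delta b_j)$. Sum over $B$, and use (8) and $(1+1/n)^n\le e$. ∎

**Lemma 8.** *Let $Y_1,\dots,Y_k$ be fixed linearly independent vectors, with $k\ge2$, and let $h>0$. Then*

$$\Pr\big(w^*\text{ exists},\ Y_1\cdot w^*=\dots=Y_k\cdot w^*=0,\ \eta(w^*)\le h\big)\le e\,2^d(2h)^{k-1}.$$

Proof: Fix the $A_j$ and a set $J$ of constraints. The affine space $G_J=\{w\in H:A_j\cdot w=\beta_j\text{ for }j\in J\}$, if non-empty, has normal space $K_J=\operatorname{span}\{A_j:j\in J\}+Q$.

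Suppose $Y_l\notin K_J$. Then $G_J\cap Y_l^\perp$ has dimension $d-\dim K_J-1$. If $J(w^*)=J$ and $Y_l\cdot w^*=0$, then by (5) the vector $\gamma$ belongs to

$$\{\nabla\varphi(w)+v:\ w\in O\cap G_J\cap Y_l^\perp,\ v\in K_J\}.$$

This is a $C^1$ image of a manifold of dimension $d-1$, so it has measure zero. There are finitely many pairs $(J,l)$. Hence, almost surely on the event of the lemma, $V=\operatorname{span}(Y_1,\dots,Y_k)$ is contained in $K_J$ for $J=J(w^*)$.

Apply Carathéodory's theorem to (5) modulo $V+Q$. This gives a candidate $B\subset J$ for $V$ with $w_B=w^*$. Since $V+Q\subset K_J$,

$$|B|+k\le|B|+\dim(V+Q)\le\dim K_J\le|J|+1.$$

So at least $k-1$ constraints outside $B$ bind. Apply Lemma 7 with $\delta=\frac12$. ∎

## 7. PROOFS OF THE PRINCIPAL THEOREMS (PART 2).

We next show that, unless $\eta(w)$ is very small, one can guess $k$ independent equations for an exposed vector $w$ with probability much greater than $\eta(w)^k$. Comparison with Lemma 8 will prove Theorem 2.

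Put

$$t=37,\qquad g=2\Big\lfloor\frac{\kappa d}{12}\Big\rfloor,\qquad k_2=\Big\lfloor\frac g{8t^24^t}\Big\rfloor,\qquad k_1=\Big\lfloor\frac{k_2L}{144\log d}\Big\rfloor,\qquad q=12k_1,\qquad h_0=2^{-k_1}.$$

By taking $c$ small in (6), we may assume that $L$, and hence $d\ge e^L$, is as large as we please in terms of $\kappa$. Then $k_1\ge2$ and $q\le k_2\le g/1000$. Also $\log n=de^{-L}\le g/1000$, and $k_2$ is at least a fixed multiple of $d$. It follows that

$$(9)\qquad h_0/n\ge6e^{-g/36},\qquad\qquad e^{20d}\le d^{\,q},\qquad\qquad d^{\,3q}\le e^{k_2L/4}.$$

The first lemma is a form of the standard bound on the influences of a monotone set; see [12].

**Lemma 9.** *Let $Z=\sum z_i\varepsilon_i$, where the $\varepsilon_i$ are independent fair bits. Let $T$ be a set of $g'\ge1$ coordinates on which $z_i\ge\tau>0$. For every real $y$,*

$$\Pr\big(y\le Z<y+\tau,\ \varepsilon\text{ has at least }g'/3\text{ ones in }T\big)\le3\sqrt{\frac{2\log n}{g'}}\ \Big(\Pr(Z\ge y)+\frac1n\Big).$$

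Proof: Put $X=\sum_{i\in T}(2\varepsilon_i-1)$ and $r=\sqrt{2g'\log n}$. The left side, multiplied by $g'/3$, is at most

$$\sum_{i\in T}\Pr(\varepsilon_i=1,\ Z\ge y>Z-z_i)=\mathbb E\big[X\,1_{\{Z\ge y\}}\big]\le r\Pr(Z\ge y)+\mathbb E(X-r)_+ .$$

By Hoeffding's inequality, $\mathbb E(X-r)_+\le\int_r^\infty e^{-x^2/(2g')}dx\le g'/(rn)\le r/n$. ∎

A **scheme** consists of a set $M$ of $g$ coordinates and a list of at most $q$ ordered pairs $(i,i')$ of distinct coordinates. The pairs are disjoint from each other and from $M$. A scheme generates two kinds of random vector.

- A **draw of type 1** is $R=\sum\chi_{ii'}(e_{i'}-e_i)$, summed over the listed pairs, with independent fair bits $\chi_{ii'}$.
- A **draw of type 2** is $R+1_U-1_{U'}$. Here $R$ is a draw of type 1, $U$ and $U'$ are uniform $t$-element subsets of $M$, and the three are independent.

**Lemma 10.** *Let $z\in\mathbb R^{3g}$ be positive, let $\varepsilon$ be uniform on $\{0,1\}^{3g}$, and let $Z=z\cdot\varepsilon$. Suppose that, for some $y$ and some $h\ge h_0$,*

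$$a:=\Pr(Z=y)\ge h\,\big(\Pr(Z\ge y)+1/n\big).$$

*Then there are a scheme and a type $\iota\in\{1,2\}$ such that $k_\iota$ independent draws of type $\iota$ are linearly independent and orthogonal to $z$ with probability at least $d^{\,3q}h^{k_\iota}$.*

Proof: Order the coordinates so that $z_1\le\dots\le z_{3g}$. Divide the first $g$ of them into the pairs $\{1,2\},\dots,\{g-1,g\}$. Let $M$ be the next $g$ coordinates and $T$ the last $g$. Put $\tau=z_{2g+1}$, and let $\Omega$ be the subset $\{Z=y\}$ of the cube.

*Step 1: choosing pairs.* Say that $\varepsilon$ splits a pair if its two bits there differ. Call $\varepsilon$ typical if it splits at least a third of the pairs, has at least $g/3$ zeros in $M$, and has at least $g/3$ ones in $T$. By Hoeffding's inequality and (9), atypical points have probability at most $3e^{-g/36}\le a/2$.

Choose $q$ of the pairs at random. For a typical $\varepsilon$, the expected fraction of these that are split is at least $1/3$. So this fraction is at least $1/6$ with probability at least $1/5$. We can therefore fix a set $\Pi$ of $q$ pairs such that

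$$\Omega_1=\{\varepsilon\in\Omega:\ \varepsilon\text{ is typical and splits at least }2k_1\text{ pairs of }\Pi\}$$

has probability at least $a/10$.

Let $G$ be the group of coordinate permutations generated by the interchanges of the pairs in $\Pi$. Because paired coordinates are consecutive in size, for every $\pi\in G$

$$(10)\qquad |z\cdot\pi\varepsilon-z\cdot\varepsilon|\le\sum_{l=1}^{g/2}(z_{2l}-z_{2l-1})\le z_g .$$

*Step 2: a thin layer above $\Omega_1$.* Call a $t$-element set $U\subset M$ admissible for $\varepsilon$ if $\varepsilon$ vanishes on $U$. Let $\Gamma$ be the set of all points $\pi(\varepsilon+1_U)$ with $\pi\in G$, $\varepsilon\in\Omega_1$ and $U$ admissible. This set is $G$-invariant. Its points have at least $g/3$ ones in $T$, and by (10) they satisfy $y\le Z<y+(t+2)\tau$. Lemma 9, applied to $t+2$ consecutive intervals, gives

$$(11)\qquad \Pr(\Gamma)\le\omega a/h,\qquad\text{where}\quad\omega=3(t+2)\sqrt{2\log n/g}.$$

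Here $\omega\le C_\kappa e^{-L/2}\le1$, with $C_\kappa$ depending only on $\kappa$.

*Step 3: returning to $\Omega$.* For a point $\varepsilon'$ of the cube, put

$$\psi(\varepsilon')=\Pr(\pi\varepsilon'-1_{U'}\in\Omega),$$

where $\pi\in G$ and the $t$-element set $U'\subset M$ are uniform and independent. The function $\psi$ is $G$-invariant. For any $G$-invariant subset $K$ of the cube, substituting $\varepsilon'=\varepsilon+1_U$ and averaging over $G$ gives

$$(12)\qquad \Pr_{\varepsilon,U}(\varepsilon\in\Omega,\ \varepsilon+1_U\in K)=\mathbb E[1_K\psi].$$

Put $\mu=4^{-t}h/(20\omega)$ and $K=\Gamma\cap\{\psi<\mu\}$. By (11), the quantity (12) is at most $4^{-t}a/20$. Since $\Pr(\Omega_1)\ge a/10$, some $\varepsilon\in\Omega_1$ has $\Pr_U(\varepsilon+1_U\in K)\le4^{-t}/2$. Fix this $\varepsilon$.

A uniform $U$ is admissible with probability at least $(1/3-t/g)^t\ge4^{-t}$. Hence the family $\mathcal U$ of admissible sets with $\psi(\varepsilon+1_U)\ge\mu$ has probability at least $4^{-t}/2$.

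Our scheme consists of $M$ and the pairs of $\Pi$ that $\varepsilon$ splits, ordered so that $\varepsilon_i=1$ and $\varepsilon_{i'}=0$. Then $\pi\varepsilon-\varepsilon$ is distributed as a draw $R$ of type 1. Differences of points of $\Omega$ are orthogonal to $z$, so

$$(13)\qquad \Pr\big(z\cdot(R+1_U-1_{U'})=0\ \big|\ U\big)\ge\mu\qquad\text{for every }U\in\mathcal U .$$

*Step 4: linear independence.* Let $\rho=\Pr(z\cdot R=0)$. We distinguish two cases.

Case 1: $\rho\ge\frac\mu2\binom gt$. Since $t=37$ and $d$ is large,

$$\frac\rho2\ge\frac{4^{-t}}{80}\binom gt h\ge d^{36}h .$$

The vector $R$ is an injective linear image of at least $2k_1$ fair bits. A subspace of dimension $r$ contains at most $2^r$ vertices of a cube, because some $r$ coordinates determine its points. So $R$ falls in a given subspace of dimension less than $k_1$ with probability at most $2^{-k_1}\le h\le\rho/2$.

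Each of the first $k_1$ draws of type 1 is therefore orthogonal to $z$, and outside the span of its predecessors, with conditional probability at least $d^{36}h$. All of them succeed with probability at least $(d^{36}h)^{k_1}=d^{\,3q}h^{k_1}$.

Case 2: $\rho<\frac\mu2\binom gt$. The outcome $U'=U$ contributes $\rho/\binom gt<\mu/2$ to (13). Make $k_2$ draws of type 2 in succession. At any stage the earlier sets $U,U'$ cover at most $2tk_2$ coordinates. The new $U$ meets these with probability at most $2t^2k_2/g\le4^{-t}/4$.

So, with conditional probability at least

$$\frac{4^{-t}}4\cdot\frac\mu2=\frac{16^{-t}h}{160\,\omega}\ge e^{L/4}h,$$

the new $U$ avoids the earlier sets, $U'\ne U$, and the new draw is orthogonal to $z$. Such a draw is non-zero on $U\setminus U'$, where all its predecessors vanish, so it lies outside their span. All $k_2$ draws succeed with probability at least $e^{k_2L/4}h^{k_2}$. By (9), this is at least $d^{\,3q}h^{k_2}$. ∎

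We now pass to arbitrary laws, and remove the dependence of the scheme on the unknown vector.

**Lemma 11.** *For each $j$ and each $\iota\in\{1,2\}$ there is a random $k_\iota$-tuple $\mathbf Y^{j,\iota}$ of vectors in $\mathbb R^d$, whose law does not depend on $w$ or $h$, with the following property. Let $w$ be $\kappa$-exposed, let $h\ge h_0$, and suppose $a_j(w)\ge2h(b_j(w)+1/n)$. Then, for at least one $\iota$,*

$$(14)\qquad \Pr\big(\mathbf Y^{j,\iota}\text{ is linearly independent and orthogonal to }w\big)\ge e^{10d}h^{k_\iota}.$$

Proof: Take independent copies $A',A''$ of $A_j$. Independently and uniformly, choose signs $\xi\in\{\pm1\}^d$ and a scheme on $\{1,\dots,d\}$. There are at most $4^dd^{\,2q}$ choices of signs and scheme. Make $k_\iota$ independent draws of type $\iota$. Convert each draw $D$ to the vector with components $\xi_i(A'_i-A''_i)D_i$. This defines $\mathbf Y^{j,\iota}$.

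Fix $w$ and $h$ as in the statement. Call coordinate $i$ active if $z_i:=|w_i(A'_i-A''_i)|$ is positive. These events are independent, and they have probability at least $\sigma_{ij}$ when $w_i\ne0$. Since $3g\le\kappa d/2$, Chernoff's bound and (9) show that fewer than $3g$ coordinates are active with probability at most $e^{-\kappa d/8}\le h/(2n)$.

Choosing between $A'_i$ and $A''_i$ by a fair coin in each coordinate produces a copy of $A_j$. Condition on $A'$, on $A''$, and on all the coins except those at the first $3g$ active coordinates. (If there are fewer, leave all active coins free.) Let $\tilde a,\tilde b$ be the conditional versions of $a_j(w),b_j(w)$. Then

$$\mathbb E\big[\tilde a-h(\tilde b+1/n)\big]\ge h/n .$$

The expression in brackets is at most one, so it is positive with probability at least $h/n$.

When there are enough active coordinates, the conditional law of $A_j\cdot w$ is a translate of the law of $\sum z_i\varepsilon_i$, summed over the first $3g$ of them. Thus, with probability at least $h/(2n)$, the pair $(A',A'')$ is one for which Lemma 10 applies for some $y$. One of the two types $\iota$ is supplied by that lemma with probability at least $h/(4n)\ge e^{-d}$.

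For such a pair, suppose that the chosen scheme is the one from Lemma 10, and that $\xi_iw_i(A'_i-A''_i)=z_i$ for all $i$. Then the conversion preserves linear independence, and takes draws orthogonal to $z$ to vectors orthogonal to $w$. By (9), the probability in (14) is at least

$$e^{-d}\cdot4^{-d}d^{-2q}\cdot d^{\,3q}h^{k_\iota}\ge e^{10d}h^{k_\iota}.\qquad ∎$$

**Proof of Theorem 2:** Fix $j$, $\iota$, and $h=2^lh_0$ with $0\le l<k_1$. Write $k=k_\iota$. Let $\mathcal W$ be the deterministic set of vectors $w$ that satisfy (14) and $\eta(w)\le4h$.

Draw $\mathbf Y^{j,\iota}$ independently of the data and of $\gamma$. Consider the event that $w^*\in\mathcal W$ and that this tuple is linearly independent and orthogonal to $w^*$. Conditioning on $w^*$, we bound its probability from below by (14). Conditioning on the tuple, we bound it from above by Lemma 8. Since $k\le d$ and $1/h\le2^d$, this gives

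$$e^{10d}h^k\Pr(w^*\in\mathcal W)\le e\,2^d(8h)^{k-1}\le e\,32^dh^k.$$

Hence $\Pr(w^*\in\mathcal W)\le e^{1-6d}$.

Every $\kappa$-exposed $w$ with $\eta(w)\ge2h_0$ belongs to one of these sets $\mathcal W$. Indeed, choose $j$ attaining the maximum in (7), choose $h$ with $2h\le\eta(w)<4h$, and apply Lemma 11. There are at most $2nd$ such sets, so

$$(15)\qquad \Pr\big(w^*\text{ exists, is }\kappa\text{-exposed, and }\eta(w^*)\ge2h_0\big)\le2nd\,e^{1-6d}\le e^{-d}.$$

Finally, suppose that $w^*$ is degenerate and $\eta(w^*)<2h_0$. By (5) and Carathéodory's theorem, there is a candidate $B\subset J(w^*)$ for $V=\{0\}$ with $w_B=w^*$. Its vectors are independent, so $B\ne J(w^*)$. Lemma 7, with $k=1$ and $\delta=1/d$, bounds the probability of this by $8e\,d\,h_0$.

The total is $e^{-d}+8e\,d\,2^{-k_1}$. Since $k_1$ is at least a fixed multiple of $dL/\log d$, this is at most $\Delta$ when $c$ is small enough. ∎

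## 8. PROOFS OF THE PRINCIPAL THEOREMS (PART 3).

In this section $c$ is decreased whenever necessary.

**Proof of Theorem 3:** If the program has an optimal solution, take $w^\circ$ from Lemma 1 with $O=H=\mathbb R^d$. A vector with at least $d/2$ non-zero components is $\frac{1-p}2$-exposed. So Theorem 2 bounds the probability that $w^\circ$ has this many and is degenerate. A nondegenerate optimal solution determines the dual solution, by complementary slackness. It remains to show that $w^\circ$ is unlikely to have $\nu$ non-zero components with $C\log n<\nu<d/2$.

Let $w$ be any such vector, and put $g'=\lceil(1-p)\nu/2\rceil$. Represent $A_j$ by two copies and fair coins, as in Lemma 11. Fewer than $g'$ coordinates are active with probability at most $e^{-(1-p)\nu/8}\le e^{-g'/18}$. Otherwise, let $T$ consist of $g'$ active coordinates. Fewer than $g'/3$ of the corresponding bits equal one with probability at most $e^{-g'/18}$. Applying Lemma 9 conditionally and averaging, we obtain

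$$a_j(w)\le3\sqrt{2\log n/g'}\,\big(b_j(w)+1/n\big)+2e^{-g'/18}.$$

For $C$ large in terms of $p$, this gives $\eta(w)\le10^{-3}$.

Such a vector is also orthogonal to $\lceil d/2\rceil$ of the unit vectors. Apply Lemma 8 to each of the at most $2^d$ choices of these. The probability that $w^*$, and hence $w^\circ$, is such a vector is at most $e\,4^d\,500^{\,1-d/2}\le e^{-d}$. This is absorbed by decreasing $c$. ∎

**Proof of Theorem 4:** Fix a set $S$ of at least $d-r$ coordinates. It suffices to show that

$$\Pr\big(o\text{ is ambiguous and }S(o)=S\big)\le\Delta.$$

Restrict all vectors to $S$, and let $O$ be the positive orthant of $\mathbb R^S$. We have $|S|\ge d/2$ and $\sum_{i\in S}\sigma_{ij}\ge\kappa|S|/2$. Hence every point of $O$ is $\kappa/2$-exposed. Passing from $d$ to $|S|$ in (6) changes only the constant $c$.

*The case $\theta^*=1$.* The unit vector $\lambda=e_o$ is optimal in (1), and by ambiguity some other $\lambda$ is optimal too. It has $\lambda_o<1$. Otherwise the input constraints, with all $x_j\ne0$, would force $\lambda=e_o$. By complementary slackness,

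$$(16)\qquad \sum_{j\ne o}\lambda_jP_j+(1-\lambda_o)(-P_o)=0\quad\text{on }S .$$

Take $A_o=-P_o$, $A_j=P_j$ for $j\ne o$, all $\beta_j=0$, $H=\mathbb R^S$ and $f=0$. An optimal multiplier with support $S$ is a feasible point in $O$. So the vector $w^\circ$ of Lemma 1 exists.

The coefficients in (16) are non-negative and not all zero. Taking the inner product of (16) with $w^\circ$ shows that every constraint with a positive coefficient binds. Hence $w^\circ$ is degenerate, and Theorem 2 bounds the probability.

*The case $\theta^*<1$.* Condition on $P_o$. The constraint $j=o$ of (2) is strict at every optimal solution. So deleting it does not change the optimal set, and $\lambda_o=0$ in every optimal solution of (1).

Take $A_j=P_j$ and $\beta_j=0$ for $j\ne o$, with $f=(y_o,0)$ and $H=\{v\cdot x_o=1\}$. (If this $H$ is empty, then $S(o)=S$ is impossible.) On the event $S(o)=S$, Lemma 1 gives a vector $w^\circ\in O$ which, extended by zeros, is optimal in (2). Every optimal $\lambda$ is supported on $J(w^\circ)$ and satisfies

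$$\sum_j\lambda_jP_j=(y_o,-\theta^*x_o)\quad\text{on }S.$$

Two different optimal vectors $\lambda$ therefore make $w^\circ$ degenerate. Theorem 2 again bounds the probability.

Adding the two cases and decreasing $c$ completes the proof. ∎

**Proof of Corollary 5:** Members of E′ are ambiguous and have $\zeta(o)=0$. So $\Pr(o\in E')\le\Delta$, by Theorem 4 with $r=0$.

If $o\in NE$, then $P_o$ lies in the span of $(y_j,0)$ and $(0,x_j)$ for some $j\ne o$. Given $P_j$, two suitable coordinates of a point of this plane determine all the others. The probability that $P_o$ lies in it is thus at most the product of $1-\sigma_{io}$ over the remaining coordinates. This product is at most $e^{2-\kappa d}$. Hence $\Pr(o\in NE)\le ne^{2-\kappa d}\le\Delta$ for small $c$, which proves (a).

For (b), assumption (6) holds when $d$ is large, and $\Delta\le e^{-c\alpha d}$. Choose $c'\le\min(\kappa/2,c\alpha/4)$ so small that $\sum_{i\le c'd}\binom di\le e^{c\alpha d/3}$. For large $d$ we also have $2n\le e^{c\alpha d/3}$. Sum over $o$ the bound of Theorem 4, with $r=\lfloor c'd\rfloor$, and the bound for NE. With probability at least $1-e^{-c'd}$, the class NE is empty and no DMU with $\zeta(o)\le c'd$ is ambiguous. All three assertions follow. ∎

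**Proof of Proposition 6:** We use Erdős's antichain argument [7]. Fix all the DMUs other than $o$. Suppose that two values $P\ge P'$ of $P_o$, with $P\ne P'$, both put $o$ in E′.

There is then a positive $w$ with $w\cdot P'=0$ and $w\cdot P_j\le0$ for $j\ne o$. By (16), with $S$ the set of all coordinates, $P$ is a non-negative combination of these $P_j$. So $w\cdot P\le0$, which contradicts $w\cdot P>w\cdot P'$. The values of $P_o$ that put $o$ in E′ therefore form an antichain.

Represent $P_o$ by two copies and fair coins. Except with probability $e^{-\kappa d/8}$, the copies differ in some number $D\ge\kappa d/2$ of coordinates. By Sperner's theorem, an antichain then has conditional probability at most $2^{-D}\binom D{\lfloor D/2\rfloor}\le D^{-1/2}$. ∎

## 9. CONCLUDING REMARKS.

For $\kappa$-variable domains with many inputs and outputs, the three classes in the CCT conjecture behave differently. The share of E′ is small for every $n$. The shares of E′ and NE are smaller than any power of $1/d$ for all $n\le e^{cd}$. The class F can be large, even for identically distributed DMUs and polynomial $n$.

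Corollary 5(b) also shortens the classification procedure in Section 13 of CCT. On the event described there, the program that separates E from E′ is never needed. Moreover, a DMU with $\theta^*=1$ belongs to E as soon as one optimal multiplier with at most $c'd$ zeros has been found. See [6] for the computational background.

The results have three limitations. First, the constants are very small, so the theorems describe large $d$ and give no useful numerical bound for small studies. Second, we have proved uniqueness of $\lambda$, and make no claim about uniqueness of the multipliers. Third, when $\log n$ is proportional to $d$, our failure probability is $\exp(-cd/\log d)$ rather than $e^{-cd}$. The logarithm comes from the cost $d^{\,2q}$ of guessing the pairs in Lemma 11, and we do not know whether it can be removed.
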